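\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ROC}{\mathit{AUC}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\ER}{\bar{E}}
\newcommand{\FA}{\widehat{A}}
\newcommand{\FR}{\widehat{R}}

\begin{document}

\title{Hardness of Evading Link Prediction:\\ How to Handle Nine Indices at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Link prediction algorithms rank the unconnected pairs of a network by similarity, and a high rank can expose a private relationship. Waniek et al.\ showed that rewiring a network so as to best conceal such relationships is NP-complete for nine standard similarity indices, whether exposure is measured by the area under the ROC curve or by average precision. Their proof examines ten types of pairs for each index in turn. We give one short reduction from Set Cover that serves all nine indices and both measures. It uses a single fact about the index: a score is zero if the two nodes have no common neighbour, and positive otherwise. As in the original proof, just one pair is hidden, and the only permitted changes are new edges at one of its ends.
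\end{abstract}

\section*{Introduction}

Leaving a relationship undeclared does not make it secret, since link prediction can recover it from the surrounding network~\cite{lu}. Waniek, Zhou, Vorobeychik, Moro, Michalak and Rahwan~\cite{waniek} studied an \emph{evader} who responds by changing a few edges, hoping to push the private pairs down the ranking computed by a \emph{seeker}. Their main theorem is that the evader's problem is NP-complete for nine local similarity indices.

Their reduction from 3-Set Cover gives the hidden pair a positive score, so it must determine how that score compares with the other positive scores. This takes two families of padding nodes, a constant tuned to the index, and ninety comparisons: ten types of pairs under each of nine indices.

Shorter arguments are known for related objectives. Zhou et al.~\cite{zhou} reduce Vertex Cover to minimizing the \emph{total score} of many target pairs by deleting edges. They treat the indices together by asking whether the total can be made zero. Dey and Medya~\cite{dey} study the parameterized complexity of such problems, and build into their definition of a local index that it vanishes exactly on pairs without common neighbours. These results concern the targets' scores rather than their ranks. The difference matters: for a single target, the problem of Zhou et al.\ is solvable in polynomial time for these indices~\cite{zhou}, whereas the ranking problem is already hard~\cite{waniek}.

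We show that the distinction between zero and positive scores suffices for the ranking problem too. We keep the score of the hidden pair at zero throughout, and let the evader lift the \emph{other} pairs above it. A pair is lifted when its ends come within distance two, so the task resembles that of adding edges to obtain a graph of diameter two. That problem was proved hard by Li et al.~\cite{li}, and later by direct reductions from Dominating Set~\cite{nastos} and Set Cover~\cite{frati}. Our network borrows its parts from earlier constructions. The hub, the incidence graph of the set system and the permitted edges from the evader to the sets come from~\cite{waniek}. A pendant node attached through a connector, and the duplication of the nodes to be covered, appear in the reduction of Nastos and Gao~\cite{nastos}. The only earlier result used in our proof of the theorem is the NP-completeness of Set Cover~\cite{karp}.

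\section*{Results}

\subsection*{Theoretical Analysis}

A network $G=(V,E)$ is a finite simple undirected graph. Its \emph{non-edges} are the unordered pairs of distinct non-adjacent nodes, and they form the set $\ER$. A \emph{similarity index} $s$ assigns a real score to each non-edge of a network (Section~\ref{sec:indices}). The area under the ROC curve, $\ROC$, and the average precision, $\AP$, measure how highly these scores rank a given set of non-edges (Section~\ref{sec:metrics}).

\begin{definition}[Evading Link Prediction~\cite{waniek}]
Fix an index $s$ and a metric $f\in\{\ROC,\AP\}$. An instance consists of a network $G=(V,E)$, a set $H\subset\ER$ of pairs to hide, a budget $b\in\mathbb{N}$, and sets $\FA\subseteq\ER\setminus H$ and $\FR\subseteq E$ of permitted additions and removals. The task is to minimize
\[
f\big((E\cup A)\setminus R,\,H,\,s\big)
\quad\text{subject to}\quad A\subseteq\FA,\quad R\subseteq\FR,\quad |A|+|R|\le b.
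\]
The decision version asks whether the minimum is at most a given rational number $\theta$.
\end{definition}

Write $N(v)$ for the set of neighbours of $v$, and put $N(v,w)=N(v)\cap N(w)$. The property that we need from an index is that, for every non-edge $(v,w)$ of a connected network,
\begin{equation}\label{eq:Z}
s(v,w)=0\ \text{ if }N(v,w)=\emptyset,\qquad\text{and}\qquad s(v,w)>0\ \text{ otherwise.}\tag{Z}
\end{equation}

\begin{theorem}\label{thm:main}
Under either metric, Evading Link Prediction is NP-complete for each of the Common Neighbours, Salton, Jaccard, S{\o}rensen, Hub Promoted, Hub Depressed, Leicht-Holme-Newman, Adamic-Adar and Resource Allocation indices.

Moreover, it is NP-hard for every index satisfying~\eqref{eq:Z}, even if $G$ is connected, $H=\{(x,y)\}$, $\FR=\emptyset$, and every pair in $\FA$ contains $x$.
\end{theorem}

The first assertion is Theorem~1 of~\cite{waniek}. The second says that one person hiding one relationship already faces a hard problem, however the seeker weights the common neighbours. Both are proved in Section~\ref{sec:proof}.

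Membership in NP involves one convention. Adamic-Adar scores are sums of terms $1/\log d$, and, like Waniek et al., we regard such scores as comparable in polynomial time. This is the case if real arithmetic has unit cost, or if the terms are rounded to positive rationals with polynomially many bits. We make no claim about the bit complexity of comparing the unrounded sums. The convention is not needed for the other eight indices, nor for any of the hardness claims.

The same reduction has two further consequences.

\begin{corollary}\label{cor}
Let $s$ satisfy~\eqref{eq:Z}. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the minimum $\ROC$ within any multiplicative factor. Under either metric, the problem is $\mathrm{W}[2]$-hard when parameterized by the budget.
\end{corollary}

\section*{Conclusion}

The hardness of evading link prediction does not depend on the formulas that distinguish one local index from another. A hidden pair with no common neighbour can only be tied with other such pairs, and breaking those ties within a budget is a covering problem. This observation replaces the index-by-index analysis with a single count.

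\begin{thebibliography}{9}
\small
\bibitem{cygan}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{dey}
P.~Dey and S.~Medya.
Manipulating node similarity measures in networks. arXiv:1910.11529, 2019.

\bibitem{frati}
F.~Frati, S.~Gaspers, J.~Gudmundsson, and L.~Mathieson.
Augmenting graphs to minimize the diameter. \emph{Algorithmica}, 72(4):995--1010, 2015.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{li}
C.-L. Li, S.~T. McCormick, and D.~Simchi-Levi.
On the minimum-cardinality-bounded-diameter and the bounded-cardinality-minimum-diameter edge addition problems. \emph{Operations Research Letters}, 11(5):303--308, 1992.

\bibitem{lu}
L.~L{\"u} and T.~Zhou.
Link prediction in complex networks: A survey. \emph{Physica A}, 390(6):1150--1170, 2011.

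\bibitem{nastos}
J.~Nastos and Y.~Gao.
A note on the hardness of graph diameter augmentation problems. arXiv:0909.3877, 2009.

\bibitem{waniek}
M.~Waniek, K.~Zhou, Y.~Vorobeychik, E.~Moro, T.~P. Michalak, and T.~Rahwan.
Attack tolerance of link prediction algorithms: How to hide your relations in a social network. arXiv:1809.00152, 2018. Journal version: How to hide one's relationships from link prediction algorithms, \emph{Scientific Reports}, 9, 2019. We refer to the arXiv version.

\bibitem{zhou}
K.~Zhou, T.~P. Michalak, T.~Rahwan, M.~Waniek, and Y.~Vorobeychik.
Attacking similarity-based link prediction in social networks. arXiv:1809.08368, 2018.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section*{Organization of the Appendix}

Sections~\ref{sec:indices} and~\ref{sec:metrics} recall the indices and the metrics. Section~\ref{sec:proof} contains the proofs.

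\section{Link Prediction Algorithms}\label{sec:indices}

Let $d(v)=|N(v)|$. For a non-edge $(v,w)$ with $c=|N(v,w)|$ common neighbours, the nine scores are as follows; see~\cite{lu} for their origins.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll@{\qquad}ll}
Common Neighbours & $c$ & Hub Depressed & $c/\max(d(v),d(w))$\\
Salton & $c/\sqrt{d(v)d(w)}$ & Leicht-Holme-Newman & $c/(d(v)d(w))$\\
Jaccard & $c/|N(v)\cup N(w)|$ & Adamic-Adar & $\sum_{u\in N(v,w)}1/\log d(u)$\\
S{\o}rensen & $2c/(d(v)+d(w))$ & Resource Allocation & $\sum_{u\in N(v,w)}1/d(u)$\\
Hub Promoted & $c/\min(d(v),d(w))$ & &
\end{tabular}
\end{center}
In a connected network, $v$ and $w$ have degree at least one and each common neighbour has degree at least two. Every score is therefore a sum of $c$ positive terms, so all nine indices satisfy~\eqref{eq:Z}. (A pair containing an isolated node is given score zero. No such pair occurs in our reduction.)

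\section{Performance Evaluation Metrics}\label{sec:metrics}

We use the definitions of~\cite{waniek}, in which a tie counts as one half. Consider a network $(V,E')$ with set of non-edges $\ER'\supset H$. For $e\in\ER'$ and $Y\subseteq\ER'$, let
\[
r_Y(e)=\big|\{g\in Y: s(g)>s(e)\}\big|+\tfrac12\big|\{g\in Y\setminus\{e\}: s(g)=s(e)\}\big|,
\]
with all scores computed in $(V,E')$. Then, writing $X=\ER'\setminus H$,
\[
\ROC(E',H,s)=1-\frac{1}{|H|}\sum_{e\in H}\frac{r_X(e)}{|X|},
\qquad
\AP(E',H,s)=\frac{1}{|H|}\sum_{e\in H}\frac{1+r_H(e)}{1+r_{\ER'}(e)}.
\]
For a single hidden pair, $H=\{e\}$, these become
\begin{equation}\label{eq:single}
\ROC=1-\frac{r_X(e)}{|X|},\qquad \AP=\frac{1}{1+r_X(e)}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

An instance of \emph{Set Cover} consists of a finite set $U$, a family $P=\{P_1,\dots,P_q\}$ of subsets with union $U$, and a positive integer $k\le q$. It is NP-complete to decide whether $U$ is the union of at most $k$ members of $P$~\cite{karp}.

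\begin{definition}[The network $\Gamma(P)$]
There are four nodes $x,y,z,h$, a node $P_j$ for each set, and two \emph{copies} $u',u''$ of each element $u\in U$. The edges join:
\begin{itemize}\itemsep0em
\item $h$ to every other node except $x$;
\item $z$ to $x$ and to every $P_j$;
\item each $P_j$ to both copies of each of its elements.
\end{itemize}
\end{definition}

Write $\Gamma(P)=(V,E)$ and $m=|\ER|$. We take
\[
H=\{(x,y)\},\qquad \FA=\{(x,P_1),\dots,(x,P_q)\},\qquad \FR=\emptyset.
\]
The network is connected, and $m\ge q+2$ because $(x,y)$, $(x,h)$ and the pairs in $\FA$ are non-edges. Say that $A\subseteq\FA$ \emph{covers} $u\in U$ if $u\in P_j$ for some $(x,P_j)\in A$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5.4mm,font=\small}]
\draw[gray,rounded corners] (1.2,-1.95) rectangle (7.6,1.95);
\node[v] (x) at (0,0) {$x$};
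\node[v] (z) at (1.9,0) {$z$};
\node[v] (p1) at (3.4,0.8) {$P_1$};
\node[v] (p2) at (3.4,-0.8) {$P_2$};
\node[v] (a1) at (5.6,1.5) {$1'$};
\node[v] (a2) at (5.6,0.9) {$1''$};
\node[v] (b1) at (5.6,0.3) {$2'$};
\node[v] (b2) at (5.6,-0.3) {$2''$};
\node[v] (c1) at (5.6,-0.9) {$3'$};
\node[v] (c2) at (5.6,-1.5) {$3''$};
\node[v] (y) at (6.9,1.2) {$y$};
\node[v] (h) at (9,0) {$h$};
\draw (x)--(z) (z)--(p1) (z)--(p2);
\foreach \w in {a1,a2,b1,b2} {\draw (p1)--(\w);}
\foreach \w in {b1,b2,c1,c2} {\draw (p2)--(\w);}
\draw[dashed] (x) to[bend left=20] (p1);
\draw[dashed] (x) to[bend right=20] (p2);
\draw[gray,line width=2pt] (7.6,0)--(h);
\end{tikzpicture}
\caption{$\Gamma(P)$ for $P_1=\{1,2\}$ and $P_2=\{2,3\}$. The hub $h$ is adjacent to every node in the box. The dashed pairs may be added, and the pair to hide is $(x,y)$.}
\label{fig:gamma}
\end{figure}

\begin{lemma}\label{lem}
Let $s$ satisfy~\eqref{eq:Z}, and let $A\subseteq\FA$ leave exactly $t$ elements uncovered. Then
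\[
\ROC(E\cup A,H,s)=\frac{t}{m-|A|-1},\qquad
\AP(E\cup A,H,s)=\frac{1}{m-|A|-t}.
\]
\end{lemma}

For example, the network in Figure~\ref{fig:gamma} has $m=45$. After adding $(x,P_1)$, the hidden pair is tied with $(x,3')$ and $(x,3'')$ and lies below the other $41$ non-edges, so both metrics equal $1/43$. The purpose of having two copies is that each uncovered element contributes two ties, each worth one half.

\begin{proof}[Proof of Lemma~\ref{lem}]
We find the non-edges of $(V,E\cup A)$ that have no common neighbour. A non-edge that avoids $x$ also avoids $h$, and so has $h$ as a common neighbour. A non-edge $(x,h)$ or $(x,P_j)$ has $z$ as a common neighbour. The pair $(x,y)$ has none, since the only neighbour of $y$ is $h$. Finally, a copy of $u$ is adjacent only to $h$ and to the sets containing $u$, so it shares a neighbour with $x$ exactly when $A$ covers $u$.

By~\eqref{eq:Z}, the pair $e=(x,y)$ has score zero. Among the $|X|=m-|A|-1$ other non-edges, exactly $2t$ have score zero and the rest have positive scores. Hence $r_X(e)=|X|-t$, and~\eqref{eq:single} gives both formulas.
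\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For membership in NP, the certificate is $(A,R)$. Both metrics are rational numbers computable in polynomial time from the pairwise comparisons of scores. Seven of the indices have rational scores of polynomial length, Salton scores are compared by squaring, and Adamic-Adar is covered by the convention stated after the theorem.

For hardness, let $s$ satisfy~\eqref{eq:Z}, as the nine indices do. Given an instance $(U,P,k)$ of Set Cover, construct $\Gamma(P)$, $H$, $\FA$ and $\FR$ as above, in polynomial time. Set $b=k$, and set $\theta=0$ for $\ROC$ and $\theta=1/(m-k)$ for $\AP$. By Lemma~\ref{lem}, if $A\subseteq\FA$ leaves $t$ elements uncovered, then
\[
\ROC\le 0\iff t=0,
\qquad\qquad
\AP\le\frac{1}{m-k}\iff |A|+t\le k.
\]
A cover by at most $k$ sets gives an $A$ with $|A|\le k$ and $t=0$, which meets both thresholds. Conversely, if an $A$ with $|A|\le k$ meets either threshold, then $|A|+t\le k$. The sets selected by $A$, together with one set for each uncovered element, then form a cover of size at most $k$.
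\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In the instances above, the minimum $\ROC$ is zero exactly when a cover of size at most $k$ exists, and a multiplicative approximation would distinguish zero from a positive value. The second claim holds because $b=k$ and Set Cover is $\mathrm{W}[2]$-hard when parameterized by $k$~\cite{cygan}.
\end{proof}

\end{document}
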